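# Best-Policy Identification in Episodic MDPs: The Minimax Rate and Its Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax sample complexity of $(\epsilon,\delta)$-PAC best-policy identification in episodic MDPs with stage-dependent transitions. Domingues, Ménard, Kaufmann and Valko proved the lower bound $\frac1{3456}\frac{H^3SA}{\epsilon^2}\log\frac1\delta$ for horizons above roughly $3\log_AS$. We remove the assumption on the horizon and show that, up to absolute constants, the minimax sample complexity is
$$\frac{H^3SA+\min(SA,A^{H-1})\,(H-d)^3\log(1/\delta)}{\epsilon^2},\qquad d=\min\{H-1,\,1+\lfloor\log_AS\rfloor\},$$
whenever $H/\epsilon$ exceeds a polylogarithmic threshold. For large $S$, $A$, $H/d$ and $1/\delta$, we raise the constant from $1/3456$ to $1/6$, and we prove that $1/6$ is optimal. The same tools give expected regret $O(\sqrt{H^3SAT})$, with no logarithmic factor, for all $T\ge HSA\log^8(HSA)$.

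## 1 Introduction

An agent in episodic reinforcement learning faces the same unknown Markov decision process (MDP) repeatedly, for $H$ stages at a time. The MDP has $S$ states and $A$ actions, and its transitions may differ from stage to stage.

In best-policy identification (BPI), the agent decides when to stop and must then name a policy that is $\epsilon$-optimal with probability $1-\delta$. Its cost is the number of episodes. In regret minimization, its cost is the reward lost over $T$ episodes. We study the worst-case values of these costs, keeping track of logarithmic factors and, for BPI, of the leading constant. Throughout, $L=\log(1/\delta)$.

**Lower bounds.** Strehl et al. (2009) and Dann and Brunskill (2015) obtained lower bounds from bandits played in parallel. For stage-dependent transitions, Domingues et al. (2021) proved that BPI needs $H^3SAL/(3456\epsilon^2)$ episodes in expectation and that the regret is $\Omega(\sqrt{H^3SAT})$. Chen et al. (2026) give another proof of the regret bound. The BPI bound requires a tree on the state space to have depth at most $H/3$. Without this assumption, Domingues et al. replace $S$ by $\min(S,A^{H/3-2})$.

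**Upper bounds.** These rates are attained up to logarithmic factors by Ménard et al. (2021) for BPI with small $\epsilon$ and $\delta$, and by Zhang et al. (2024) for all $\epsilon$ and $T$. The closest work to ours is that of Zamir et al. (2026), who first removed the logarithms. Their expected regret is $O(\sqrt{H^3SAT}+H^3S^2A\log^2T)$, which is optimal once $T$ exceeds about $H^3S^3A$. Their BPI algorithm uses $O(H^3SAL/\epsilon^2)$ episodes when $\epsilon\le1/(S\log^2(eHSA))$ and $\delta\ge e^{-HSA}$.

For $n$-armed bandits, Hassidim et al. (2020) reach $nL/(2\epsilon^2)$ asymptotically and show that no elimination algorithm does better. We know of no result of this precision for MDPs.

**Our contributions.** Let
$$d=\min\{H-1,\,1+\lfloor\log_AS\rfloor\},\qquad D=H-d,\qquad \Gamma=\min(SA,A^{H-1})\,D^3 .$$

- Theorem 4 gives a BPI lower bound of order $(H^3SA+\Gamma L)/\epsilon^2$ for every horizon. At $S=A^{H/2}$, for instance, the coefficient of $L$ exceeds that of Domingues et al. by a factor exponential in $H$. For large parameters, the theorem gives $(1-o(1))S(A-1)D^3L/(6\epsilon^2)$.
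- Theorem 8 matches this rate for $\epsilon\le H/\mathrm{polylog}(HSAL)$, and matches the constant $1/6$ as $A$ grows. In particular, for short horizons $L$ does not multiply $H^3SA$.
- Theorem 11 lowers the number of episodes after which logarithm-free regret holds from about $H^3S^3A$ to $HSA\log^8(HSA)$. Corollary 12 gives expected sample complexity $O(H^3SAL/\epsilon^2)$ for all $\epsilon\le H/\log^4(HSA)$ and arbitrarily small $\delta$.

## 2 Setting and Performance Measures

**Markov decision process.** We assume $S\ge4$, $A\ge2$, $H\ge2$, $\epsilon\le H$ and $\delta\le1/16$. The rewards $r_h(s,a)\in[0,1]$ are known. The initial distribution $\mu$ and the transitions $p_h(\cdot|s,a)$ are unknown. We write $\rho^\pi$ for the expected return of a policy $\pi$. We fix a deterministic optimal policy $\pi^*$, with value function $V^*$ and return $\rho^*$.

**Rows.** We add a stage $0$ with one state $s_0$, one action, reward $0$ and transition $\mu$. We also add a terminal state after stage $H$, at which all functions vanish. States are understood to carry their stage.

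A *row* $x$ is a state-action pair, so there are $N=HSA+1$ rows. Row $x$ has state $s_x$, stage $h_x$, reward $r(x)$, transition $p_x$ and remaining horizon $R_x=H-h_x$. We write $p_xf$ and $\mathbb V_x(f)$ for the mean and variance of $f$ under $p_x$. The probability that $\pi$ visits $x$ is $q^\pi(x)$, and $q^*=q^{\pi^*}$.

For any $q=q^\pi$ and any function $f$ on states, telescoping gives
$$f(s_0)=\sum_xq(x)\big(f(s_x)-p_xf\big).\tag{1}$$
Applying (1) to $f^2$ gives
$$\sum_xq(x)\mathbb V_x(f)\le\sum_xq(x)\big(f(s_x)^2-(p_xf)^2\big)\le2\|f\|_\infty\sum_xq(x)\,|f(s_x)-p_xf|.\tag{2}$$
If $f\ge0$, the absolute value in (2) may be replaced by the positive part.

**Performance criteria.** Algorithms may use internal randomization.

> **Definition 1.** An algorithm that stops after $\tau$ episodes and returns a possibly randomized Markov policy $\hat\pi$ is *$(\epsilon,\delta)$-PAC* if $\mathbb P(\rho^{\hat\pi}\le\rho^*-\epsilon)\le\delta$ in every MDP. The *minimax sample complexity* $\tau^*$ is the infimum of $\sup_{\mathcal M}\mathbb E_{\mathcal M}[\tau]$ over such algorithms.

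> **Definition 2.** The *expected regret* of an algorithm playing $\pi_1,\dots,\pi_T$ is $\mathcal R_T=\mathbb E\sum_{t\le T}(\rho^*-\rho^{\pi_t})$.

The letters $c,C$ denote positive absolute constants, and $c_\gamma,C_\gamma$ depend only on $\gamma$. Their values may change between occurrences.

## 3 Lower Bound Recipe

The lower bound uses two classes of MDPs, one for each term of the rate, and one change-of-distribution inequality.

### 3.1 Hard MDP instances

As in Domingues et al. (2021), there is an absorbing state $s_g$ with reward $1$ and an absorbing state $s_b$ with reward $0$. We give reward $1/2$ to the other $S'=S-2$ states.

An *arm with bias $\theta$* is a row that leads to $s_g$ with probability $1/2+\theta$ and to $s_b$ otherwise. In both classes every episode uses exactly one arm, and using arm $x$ gives expected return $H/2+\theta R_x$. Thus unbiased arms at all stages are equally good, and no part of the horizon has to be reserved for collecting rewards. Unreachable rows are defined arbitrarily.

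**Trees.** Let $m_h=\min(A^{h-1},S')$ for $1\le h<H$, and let $m_H=0$. At stage $h$, we call $m_h$ of the non-absorbing states active. The agent starts in the active state of stage $1$. Of the $Am_h$ rows of the active states, $m_{h+1}$ lead deterministically to the distinct active states of stage $h+1$. The others are arms.

In the reference MDP $\mathcal M_0$, all arms are unbiased. We single out a set $\mathcal Y$ of arms.

- If $D\ge2$, then $A^d>S$ and $\Gamma=SAD^3$. Each stage $d<h<H$ has at least $S'(A-1)\ge2$ arms. We put exactly $S'(A-1)$ of them in $\mathcal Y$.
- If $D=1$, then $A^{H-2}\le S$ and $\Gamma=A^{H-1}$. We let $\mathcal Y$ consist of the $Am_{H-1}\ge\max(2,\Gamma/2)$ arms of stage $H-1$.

**Lanes.** This class is a routine combination of parallel bandits with the waiting action of Domingues et al. The initial state is uniform over the $S'$ non-absorbing states, which we call lanes. Before stage $\lfloor H/2\rfloor$, the first action keeps the agent in its lane and the other actions are arms. At stage $\lfloor H/2\rfloor$, all actions are arms. Each lane has $J=(A-1)\lfloor H/2\rfloor+1\ge\max(2,AH/6)$ arms, all with $R_x\ge H/2$.

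### 3.2 Change of distribution

Let $\mathrm{kl}$ be the binary relative entropy, and let $N_x$ be the number of visits to $x$ before stopping.

**Lemma 3** (Domingues et al., 2021, Section 3.2; Garivier et al., 2019). *Let $\mathcal M$ and $\mathcal M'$ differ only in the transition of row $x$, with $p_x\ll p'_x$, and let $\tau$ be almost surely finite in both. If $X\in[0,1]$ is determined at time $\tau$, then*
$$\mathbb E_{\mathcal M}[N_x]\,\mathrm{KL}(p_x,p'_x)\ge\mathrm{kl}(\mathbb E_{\mathcal M}X,\mathbb E_{\mathcal M'}X).$$

Internal randomization is covered by conditioning on the seed and using the convexity of $\mathrm{kl}$. We also use the elementary bounds
$$\mathrm{kl}(\tfrac12,\tfrac12+\theta)\le\frac{2\theta^2}{1-4\theta^2},\qquad \mathrm{kl}(a,b)\ge(1-a)\log\frac1{1-b}-\log2.\tag{3}$$

## 4 Sample Complexity Lower Bounds

> **Theorem 4.**
>
> (i) If $\epsilon\le D/64$, then $\tau^*\ge c\,(H^3SA+\Gamma L)/\epsilon^2$.
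>
> (ii) For every $\gamma\in(0,1)$, if $\min(S,D,L,D/\epsilon)\ge C_\gamma$, then
> $$\tau^*\ge(1-\gamma)\,\frac{S(A-1)D^3}{6\epsilon^2}\,L .$$

**Proof.** Fix an $(\epsilon,\delta)$-PAC algorithm with $T=\sup_{\mathcal M}\mathbb E_{\mathcal M}[\tau]<\infty$.

**Visits to one arm of the tree.** Let $\gamma\le1/2$, $\epsilon'=\epsilon/(1-\gamma)$ and $u_x=(R_x^2-4\epsilon'^2)_+$. For an arm with $u_x>0$, let $\mathcal M_x$ be $\mathcal M_0$ with bias $\epsilon'/R_x$ at $x$.

The probability $q^\pi(x)$ does not depend on the biases, and the suboptimality of $\hat\pi$ in $\mathcal M_x$ is $\epsilon'(1-q^{\hat\pi}(x))$. Hence $E_x=\{q^{\hat\pi}(x)>\gamma\}$ has probability at least $1-\delta$ in $\mathcal M_x$. Lemma 3 and (3) give
$$2\epsilon'^2\,\mathbb E_0[N_x]\ge u_x\big[(1-\mathbb P_0(E_x))L-\log2\big].$$
This also holds when $u_x=0$.

**Summing over arms.** Fewer than $1/\gamma$ of the events $E_x$ can occur together. Therefore
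$$2\epsilon'^2T\ge(L-\log2)\sum_{x\in\mathcal Y}u_x-(\lceil1/\gamma\rceil-1)\,L\max_{x\in\mathcal Y}u_x.\tag{4}$$
For $D\ge2$, the maximum is at most $D^2$, and
$$\sum_{x\in\mathcal Y}u_x\ge S'(A-1)\Big(\frac{(D-1)^3}3-16\epsilon^2D\Big).\tag{5}$$
Under the hypothesis of (ii), the right side of (4) is thus at least $(1-\gamma)S(A-1)D^3L/3$. Rescaling $\gamma$ proves (ii).

For (i), take $\gamma=1/2$. The maximum in (4) is attained at least twice, and $\log2\le L/4$. Hence $8\epsilon^2T\ge\frac L4\sum_{\mathcal Y}u_x$. This sum is at least $c\Gamma$, by (5) if $D\ge2$ and because $u_x\ge1/2$ if $D=1$. So $T\ge c\Gamma L/\epsilon^2$.

**The term without $L$.** For $(j_1,\dots,j_{S'})\in\{0,\dots,J\}^{S'}$, give bias $8\epsilon/R_x\le1/4$ to arm $j_i$ of lane $i$. The value $j_i=0$ means that lane $i$ has no biased arm. Let $X_{i,j}$ be the probability that $\hat\pi$, started in lane $i$, uses arm $j$.

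Fix $i$ and all coordinates except $j_i$, and write $\mathbb E_j$ for the expectation when $j_i=j$. By Wald's identity, the arms of lane $i$ receive at most $T/S'$ visits in expectation. By (3), biasing an arm costs a divergence of at most $1024\epsilon^2/H^2$ per visit. Lemma 3, Pinsker's inequality and Jensen's inequality, with $j_i=0$ as the reference, give
$$\frac1J\sum_{j=1}^J\mathbb E_j[X_{i,j}]\le\frac1J+\sqrt{\frac{512\,\epsilon^2T}{H^2JS'}}.$$

Suppose that $T\le2^{-13}H^2JS'/\epsilon^2$. Then the right side is at most $3/4$. Averaged over $\{1,\dots,J\}^{S'}$, the expected suboptimality of $\hat\pi$ is then at least $8\epsilon/4=2\epsilon$. The PAC property bounds it by $\epsilon+8\epsilon\delta<2\epsilon$, a contradiction. Hence $T\ge cH^3SA/\epsilon^2$, which completes (i). ∎

## 5 Upper Bound Recipe

Our algorithms act greedily with respect to estimated values. Section 5.1 controls the dependence between these values and the data. Section 5.2 gives an estimate whose errors carry no logarithmic factor at leading order.

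### 5.1 Greedy runs

We generate the transitions in advance. Each row $x$ has its own *stack* of independent draws from $p_x$, and the $i$-th visit to $x$ reads the $i$-th entry. For an interval $I$ of indices, $\hat p_{x,I}$ is the empirical distribution of the entries in $I$.

A *greedy run* is specified by the following data, fixed before the stacks are drawn:

- integers $\bar T$ and $\ell$ with $N\bar T\le e^{4\ell}$;
- a cap $M$ and a finite set $\mathcal G$ of nonnegative reward vectors;
- integer targets $0\le n_0(x)\le\bar T$;
- maps $f\mapsto\mathcal B_{x,n}f\in[0,\infty]$, nondecreasing in $f\ge0$, which use only the first $n$ entries of stack $x$ and the values of $f$ at stage $h_x+1$.

The run may be preceded by other episodes on the same stacks. It starts only if every row $x$ has been visited at least $n_0(x)$ times, and it may end at any stopping time. There are at most $\bar T$ episodes in all. Sums over $t$ range over the episodes played in the run.

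The *checkpoints* of $x$ are the numbers $2^j(n_0(x)+1)-1\le\bar T$, $j\ge0$. Before episode $t$, let $n_t(x)$ be the largest checkpoint not exceeding the number of visits to $x$. Each row has at most $C\ell$ checkpoints, and it is visited at most $n+1$ times while $n_t(x)=n$.

In episode $t$, the run chooses $g_t\in\mathcal G$ based on the past and computes, by backward induction,
$$Q_t(x)=\min\{M,\ g_t(x)+\mathcal B_{x,n_t(x)}W_t\},\qquad W_t(s)=\max_aQ_t(s,a).\tag{6}$$
It then plays a deterministic greedy policy $\pi_t$. Put
$$q_t=q^{\pi_t},\qquad e_t(x)=Q_t(x)-g_t(x)-p_xW_t,\qquad \mathcal E_t=\langle q_t,(e_t)_+\rangle.$$
By (1),
$$W_t(s_0)\le\langle q_t,g_t\rangle+\mathcal E_t.\tag{7}$$

The next lemma is a form of the union bound over profiles introduced by Zhang et al. (2024).

**Lemma 5** (proof in Appendix A). *Fix a function $V$ with values in $[0,M]$ and $0<\kappa\le1/(2M)$. Let $f_t=W_t-V$. There are random variables $B_x\ge0$ with $\mathbb E\sum_xB_x\le CN(\ell^2+\log|\mathcal G|)$ such that, for all $x$, $t$ and intervals $I\subseteq[\bar T]$,*
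$$(\hat p_{x,I}-p_x)f_t\le\kappa\mathbb V_x(f_t)+\frac{B_x}{\kappa|I|}.$$

### 5.2 Value estimates without logarithmic overhead

For $m\le n$, let $I_1,\dots,I_m$ be the first $m$ consecutive blocks of length $b=\lfloor n/m\rfloor\ge n/(2m)$. Define
$$\mathcal P^m_{x,n}f=\max_{i\le m}\hat p_{x,I_i}f+M/b .$$
The *main run* has $M=H$, $\mathcal G=\{r\}$, and parameters $\beta_x\ge0$ and $\eta>0$ with $\eta^2H^2\ell\le1$. It uses $\mathcal B_{x,n}=\infty$ for $n<\ell$, and otherwise
$$\mathcal B_{x,n}f=\max\Big\{\hat p_{x,[n]}f+\frac{\beta_x}n,\ \ \min_{1\le m\le\ell}\Big(\mathcal P^m_{x,n}f+\frac1{\eta mn}\Big)\Big\}.\tag{8}$$
The first entry controls the tail of the underestimation, and the second controls its mean.

Several ingredients of (8) have precedents. Optimism from batch means is used by Cassel et al. (2024) and Cassel and Rosenberg (2026), and a bonus proportional to $1/n$ by Lee and Oh (2025). Tolerating a small expected underestimation is the idea of MOSS (Audibert and Bubeck, 2009). Zamir et al. (2026) carried it to MDPs by weighting the underestimation with occupancies.

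To remove the dependence on the random counts $n_t$, we define a lower envelope of all the $W_t$. By backward induction, for $x=(s,\pi^*(s))$, let
$$Z_x=\max_n\big(p_x\underline W-\mathcal B_{x,n}\underline W\big)_+,\qquad \underline W(s)=r(x)+p_x\underline W-Z_x,$$
where $n$ ranges over all checkpoints of $x$. Induction and monotonicity give $0\le\underline W\le\min(V^*,W_t)$ and $Z_x\le R_x$. With $v_x=\mathbb V_x(\underline W)$, (1) and (2) give
$$\rho^*-W_t(s_0)\le Z:=\sum_xq^*(x)Z_x,\qquad\sum_xq^*(x)v_x\le2H^2.\tag{9}$$

Write $\mathbb P_x$ and $\mathbb E_x$ for conditioning on the stacks of all stages after $h_x$. This conditioning fixes $\underline W$ at stage $h_x+1$ and makes the variables $Z_{x'}$ of stage $h_x$ independent.

**Lemma 6** (proof in Appendix B). *In the main run:*

*(a) $\mathbb E_xZ_x\le C\eta v_x$, and hence $\mathbb EZ\le C\eta H^2$;*

*(b) $\mathbb P_x(Z_x>z)\le\exp(-2n_0(x)z^2/R_x^2)$ for $z>0$ and $h_x<H$;*

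*(c) $\mathbb P_x(Z_x>z)\le\exp(-\beta_xz/v_x)$ for $0<z\le v_x/H$.*

**Lemma 7** (proof in Appendix B). *A main run of at most $T$ episodes satisfies*
$$\mathbb E\sum_t\big(W_t(s_0)-\rho^{\pi_t}\big)_+\le C\Big(\eta H^2T+\frac N\eta+NH\ell^4+\ell\sum_x\beta_x\Big).$$

## 6 Sample Complexity Upper Bound

We now show that Theorem 4 is tight. The algorithm first explores without regard to the rewards and then acts greedily, like the procedure of Z. Li et al. (2023) for ranking and selection. Exploration pays for the confidence level. The greedy phase corrects overestimated rows, which avoids a union bound in the leading term.

> **Theorem 8.** For every $\gamma\in(0,1)$, if $H/\epsilon\ge C_\gamma\log^{30}(HSAL)$, then
> $$\tau^*\le(1+\gamma)\frac{\Gamma L}{6\epsilon^2}+C_\gamma\,\frac{H^3SA+\Gamma L/D}{\epsilon^2}.$$

> **Corollary 9.**
>
> (i) If $H/\epsilon\ge C\log^{30}(HSAL)$, then $\tau^*$ is within absolute constant factors of $(H^3SA+\Gamma L)/\epsilon^2$.
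>
> (ii) If $S,A,D,L\to\infty$ with $H^3=o(D^3L)$ and $\epsilon\log^{30}(HSAL)=o(H)$, then $\tau^*\sim SAD^3L/(6\epsilon^2)$. If moreover $d=o(H)$, then
> $$\tau^*\sim\frac16\,\frac{H^3SA}{\epsilon^2}\log\frac1\delta .$$

The corollary follows from Theorems 4 and 8, since $H\le(1+d)D\le CD\log S$.

**Proof of Theorem 8.** Let $\gamma$ be small and $L\ge1/\gamma$. It suffices to find a $(1+C\gamma)\epsilon$-optimal policy, except with probability $Ce^{-L}$, at the stated cost with $1+C\gamma$ in place of $1+\gamma$. Indeed, we can then divide $\epsilon$ by $1+C\gamma$, add $C_\gamma$ to $L$, and rescale $\gamma$. The change in $L$ costs at most $C_\gamma\Gamma/\epsilon^2\le C_\gamma H^3SA/\epsilon^2$.

**Parameters.** Let $\ell=\lceil\log(H^2SAL/\epsilon)\rceil$. By the hypothesis, we may assume that $\ell$ exceeds any given function of $\gamma$, and that
$$H/\epsilon\ge\ell^{30},\qquad H\le2\ell D.\tag{10}$$
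Call a row *early* if $h_x\le d$ and *late* if $d<h_x<H$. Rows of stage $H$ have $Z_x=0$ and get target $0$. Set
$$G_1=\sum_{h=0}^dA^h(H-h)^2,\qquad G_2=(\tfrac13+\gamma)SAD^3,\qquad T_1=\Big\lceil\frac{G_1L}{\gamma\epsilon^2}\Big\rceil,\qquad T_2=\Big\lceil\frac{G_2L}{2\epsilon^2}\Big\rceil.$$
We have $H^2\le G_1\le12A^dD^2\le12\Gamma/D$. If $D=1$, there are no late rows; we then set $T_2=0$ and omit every step concerning them. Otherwise (10) gives $T_2\ge NL\ell^{56}$. Further, let
$$k=\ell^8,\qquad\lambda=\frac{2L}\epsilon,\qquad\eta=\frac{c_\gamma\epsilon}{H^2},\qquad\beta_x=\frac{2\lambda H^2}{\sqrt k}\,\mathbf 1\{x\text{ late}\},\qquad T_3=\Big\lceil\frac{C_\gamma NH^2}{\epsilon^2}+\gamma T_2\Big\rceil.$$
We first choose $c_\gamma$ small, then the constant in $T_3$ large, and finally $\ell$ large. All counts below are then at most $\bar T=\lfloor e^{3\ell}\rfloor$, and the conditions of Section 5 hold.

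For late rows, put $c_x=(R_x^2+\gamma D^2)/G_2$. Then $\sum_xc_x\le1$ and $c_x\ge\gamma/N$. The next lemma provides an exploration design for these weights.

**Lemma 10** (proof in Appendix C). *There is a procedure that uses at most $\lceil NL\ell^{53}\rceil$ episodes and either aborts, or returns a positive vector $y$ on the late rows and a mixture of policies. Let $\nu(x)$ be the probability that this mixture visits $x$.*

*(a) With probability at least $1-e^{-L}$, either the procedure aborts or every set $K$ of at most $k$ late rows satisfies*
$$\sum_{x\in K}q^*(x)\,c_x/y(x)\le1+6\gamma.\tag{11}$$

*(b) With probability at least $1-2\gamma$, it does not abort and $y(x)\le(1+\gamma)\nu(x)+2\gamma c_x/k$ for all late $x$.*

**The algorithm.** We repeat the following attempt independently until one accepts.

1. *Targets.* Play the uniform policy for $T_1$ episodes, and let $n'(x)$ be the visit counts. For early $x$, set $n_0(x)=n'(x)\mathbf 1\{n'(x)\ge\ell^2\}$. Run the procedure of Lemma 10, and abort the attempt if it aborts. For late $x$, set $n_0(x)=\lceil T_2y(x)\rceil\mathbf 1\{y(x)\ge c_x/k\}$.
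2. *Exploration.* With fresh stacks, play $4T_1$ episodes of the uniform policy and $\lceil(1+6\gamma)T_2\rceil$ independent episodes of the mixture. Abort if some row misses its target.
3. *Greedy phase.* On the same stacks, perform the main run for $T_3$ episodes. Draw $t$ uniformly from $[T_3]$, and set $U=W_t(s_0)$ and $\pi=\pi_t$.
4. *Test.* Let $\hat\rho$ be the average return of $\pi$ over $\lceil H^2L/(\gamma\epsilon)^2\rceil$ new episodes. Accept and return $\pi$ if $\hat\rho\ge U-2\gamma\epsilon$.

An attempt uses at most $(1+C\gamma)T_2+C_\gamma(NH^2+G_1L)/\epsilon^2$ episodes. By Hoeffding's inequality, $|\hat\rho-\rho^\pi|\le\gamma\epsilon$ except with probability $2e^{-2L}$.

**An attempt accepts with probability at least $1-C\gamma$.** Let $\bar q(x)$ be the probability that the uniform policy visits $x$. We apply Chernoff bounds, each failing with probability at most $Ce^{-c\ell^2}$.

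- An early row with $T_1\bar q(x)\le\ell^2/2$ gets target $0$.
- Any other early row gets a target of at most $2T_1\bar q(x)$, and at least that many visits in step 2.
- On the event of Lemma 10(b), a late row with positive target has $\nu(x)\ge(1-3\gamma)y(x)$ and $T_2y(x)\ge\ell^{47}$. Its expected count in step 2 is at least $(1+2\gamma)T_2y(x)$, so it meets its target.

Thus step 3 is reached with probability at least $1-C\gamma$.

Next, condition on step 1 and apply Lemma 7. By (10),
$$\frac{\ell\sum_x\beta_x}{T_3}\le\frac{24\,\epsilon H^2}{\gamma\ell^3D^2}\le\frac{96\,\epsilon}{\gamma\ell}.$$
The other three terms of Lemma 7, divided by $T_3$, are arbitrarily small multiples of $\epsilon$ by our choice of constants. Hence $\mathbb E[(U-\rho^\pi)_+;\text{ no abort}]\le\gamma^2\epsilon$. Markov's inequality and the accuracy of $\hat\rho$ prove the claim.

**Early rows with deficient targets.** Call an early row

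- *rare* if $T_1\bar q(x)<2\ell^2$;
- *missed* if it is not rare and $n'(x)<T_1\bar q(x)/2$;
- *covered* otherwise, in which case $n_0(x)\ge T_1\bar q(x)/2$.

Let $F_h$ be the set of missed rows of stage $h$. The total count of a fixed set $F$ of non-rare rows of stage $h$ is binomial, so $\mathbb P(F_h=F)\le e^{-T_1\bar q(F)/8}$. Summing over $F$,
$$\mathbb E\,e^{T_1\bar q(F_h)/16}\le(1+e^{-\ell^2/8})^N\le2.$$
Except with probability $2e^{-L}$, we therefore have $\bar q(F_h)\le16(L+\ell)/T_1$ for all $h\le d$.

The uniform policy imitates $\pi^*$ through stage $h$ with probability $A^{-h}$, so $q^*(x)\le A^{h_x}\bar q(x)$. Together with $Z_x\le R_x$ and (10), this gives
$$\sum_{x\text{ missed}}q^*(x)Z_x\le\frac{G_1}D\cdot\frac{16(L+\ell)}{T_1}\le\gamma\epsilon.\tag{12}$$

**Tail of the underestimation.** Condition on an outcome of step 1 for which (11) and these bounds on $\bar q(F_h)$ hold. The variable $Z$ of (9) is a function of the fresh stacks, and is defined whether or not step 2 aborts. We consider only rows with $q^*(x)>0$.

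Call a late row *heavy* if $q^*(x)v_x\ge2H^2/k$, and *light* otherwise. This label is determined by the stacks of later stages. Define
$$Y_x=\begin{cases}\lambda q^*(x)Z_x&\text{for rare, covered and heavy rows,}\\ \lambda q^*(x)Z_x\mathbf 1\{Z_x\le v_x/H\}&\text{for light rows.}\end{cases}$$
For late rows $\beta_x/H\ge L+\ell$. By Lemma 6(c), the truncation therefore changes some $Y_x$ with probability at most $e^{-L}$. (If $v_x=0$, then $Z_x=0$ almost surely.) We now bound $\log\mathbb E_xe^{Y_x}$ in each case.

*Rare rows.* Here $Y_x\le2\lambda\ell^2G_1/(DT_1)\le1$ by (10). Hence $\log\mathbb E_xe^{Y_x}\le2\mathbb E_xY_x$.

*Light rows.* Let $\phi_x=\lambda q^*(x)v_x/\beta_x\le k^{-1/2}$. Lemma 6(c) gives $\mathbb P_x(Y_x>z)\le e^{-z/\phi_x}$ for all $z>0$, so $\mathbb E_xY_x^j\le j!\,\phi_x^j$. Hence
$$\log\mathbb E_xe^{Y_x}\le\mathbb E_xY_x+2\phi_x^2.$$
By (9), $\sum\phi_x\le\sqrt k$ over the light rows, and therefore $\sum\phi_x^2\le1$.

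*Covered and heavy rows.* By (9), there are at most $k$ heavy rows, and each has $q^*(x)\ge2/k$. Applying (11) to $\{x\}$ shows that a heavy row has $y(x)\ge c_x/k$, so $n_0(x)\ge T_2y(x)$. Lemma 6(b) and Lemma 14 give
$$\log\mathbb E_xe^{Y_x}\le C_\gamma\mathbb E_xY_x+(1+\gamma)w_x,\qquad w_x=\frac{(\lambda q^*(x)R_x)^2}{8n_0(x)}.$$
Moreover,
$$\sum_{x\text{ covered}}w_x\le\frac{\lambda^2G_1}{4T_1}\le\gamma L,\qquad\sum_{x\text{ heavy}}w_x\le\frac{\lambda^2G_2}{8T_2}\sum_{x\text{ heavy}}\frac{q^*(x)c_x}{y(x)}\le(1+6\gamma)L.$$

Finally, Lemma 6(a) and (9) give $\sum_x\mathbb E_xY_x\le C\lambda\eta H^2$. With $c_\gamma$ small enough, and since $L\ge1/\gamma$, the three cases yield, almost surely,
$$\sum_x\log\mathbb E_xe^{Y_x}\le(1+C\gamma)L.$$
Integrating out the stacks in increasing order of stage shows that $\prod_x\big(e^{Y_x}/\mathbb E_xe^{Y_x}\big)$ has mean $1$. Hence $\sum_xY_x\le(2+C\gamma)L$ except with probability $e^{-L}$. Dividing by $\lambda$ and adding (12) gives $Z\le(1+C\gamma)\epsilon$.

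**Conclusion.** By (9), $U\ge\rho^*-Z$ whenever step 3 is reached. So, outside an event of probability $Ce^{-L}$, an accepted policy satisfies
$$\rho^\pi\ge U-3\gamma\epsilon\ge\rho^*-(1+C\gamma)\epsilon.$$
Repeating until acceptance multiplies both the error probability and the expected cost by at most $1/(1-C\gamma)$. ∎

## 7 Regret Upper Bound

Used alone, the main run attains the regret lower bound of Domingues et al. (2021) almost as soon as that bound applies, which is at $T=HSA$.

> **Theorem 11.** For every $T$, there is an algorithm such that, in every MDP,
> $$\mathcal R_T\le C\big(\sqrt{H^3SAT}+H^2SA\log^4(HSAT)\big).$$
> In particular, $\mathcal R_T\le C\sqrt{H^3SAT}$ for $T\ge HSA\log^8(HSA)$.

> **Corollary 12.** For all $\epsilon\le H$ and $\delta\le1/16$,
> $$\tau^*\le C\Big(\frac{H^3SA}{\epsilon^2}+\frac{H^2SA}\epsilon\log^4\frac{H^2SA}\epsilon\Big)L.$$

**Proof of Theorem 11.** Let $\ell=\lceil\log(NT)\rceil$. If $T\le N\ell$, the bound $\mathcal R_T\le HT$ suffices. Otherwise, use the main run with $\bar T=T$, $n_0=0$, $\beta=0$ and $\eta=H^{-1}\sqrt{N/T}$. By (9), $\rho^*-\rho^{\pi_t}\le Z+(W_t(s_0)-\rho^{\pi_t})_+$. Lemmas 6(a) and 7 give the result. ∎

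**Proof of Corollary 12.** Use the same run, with $T$ a large constant times the expression in parentheses. For uniform $t$, let $(U,\pi)=(W_t(s_0),\pi_t)$. By Lemmas 6(a) and 7 and Markov's inequality, with probability at least $3/4$,
$$\rho^*-\epsilon/8\le U\le\rho^\pi+\epsilon/8.$$

An attempt performs $\lceil CL\rceil$ independent runs and takes the median $\bar U$ of their values $U$. It estimates the return of the first run's policy $\pi$ by an average $\hat\rho$ over $\lceil CH^2L/\epsilon^2\rceil$ episodes. It accepts $\pi$ if $\hat\rho\ge\bar U-\epsilon/2$.

Except with probability $\delta/4$, both $|\bar U-\rho^*|$ and $|\hat\rho-\rho^\pi|$ are at most $\epsilon/8$. In that case an accepted policy is $3\epsilon/4$-optimal, and the attempt accepts if the first run satisfies the display. So an attempt accepts with probability at least $1/2$, and repeating until acceptance proves the claim. ∎

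## 8 Discussion

Our results leave two gaps. First, for $H/\mathrm{polylog}<\epsilon\le cH$, we do not know whether logarithmic factors are necessary. Second, for fixed $A$, the leading constants of Theorems 4 and 8 differ by the factor $A/(A-1)$, because the tree spends some of its rows on navigation.

Theorem 8 is a statistical statement. We have not optimized the exponent $30$ or the constants $C_\gamma$, and the procedure of Lemma 10 takes quasi-polynomial time. The algorithms of Section 7 run in polynomial time. Our BPI bounds concern the expected number of episodes, as does the lower bound of Domingues et al., whereas Zamir et al. use a deterministic budget.

## Appendix A. Data-Dependent Values: Proof of Lemma 5

Define
$$B_x=\max_{t,I}\ \kappa|I|\big((\hat p_{x,I}-p_x)f_t-\kappa\mathbb V_x(f_t)\big)_+,$$
with $B_x=0$ if the run is empty.

A *description* has two parts. The first is a schedule, which states for each row and checkpoint the episode at which it is reached, if any. The second assigns to each row either nothing or a triple $(t,g,I)$ with $g\in\mathcal G$. There are at most $\exp(CN(\ell^2+\log|\mathcal G|))$ descriptions.

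Fix a description. For a row $x$ with triple $(t,g,I)$, solve (6) with reward $g$ and the checkpoints that the schedule prescribes at $t$, regardless of what the run does. Subtract $V$ and call the result $f^x$. At stage $h_x+1$, this function depends only on stacks of stages after $h_x$.

We have $\kappa|f^x-p_xf^x|\le1$, and $e^z\le1+z+z^2$ for $z\le1$. Therefore
$$\mathbb E_x\exp\Big(\kappa|I|\big((\hat p_{x,I}-p_x)f^x-\kappa\mathbb V_x(f^x)\big)\Big)\le1.$$
Integrating out the stacks in increasing order of stage, we see that the product of these exponentials has mean at most $1$.

For every outcome, $\exp(\sum_xB_x)$ equals this product for some description. So its mean is at most the number of descriptions, and Jensen's inequality concludes. ∎

## Appendix B. The Main Run: Proofs of Lemmas 6 and 7

**Proof of Lemma 6.** Write $v=v_x$. We may assume $v>0$.

(a) For a checkpoint $n\ge\ell$ and $m\le\ell$, let $\xi_i=(p_x-\hat p_{x,I_i})\underline W$ and $a=1/(\eta mn)$. By (8),
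$$Z_x\le\sum_{n,m}\big(\min_i\xi_i-H/b-a\big)_+.$$
A summand vanishes unless $\xi_i>H/b$ for all $i\ge2$. By independence and Lemma 13(b), its mean is at most $(15/16)^{m-1}\mathbb E_x(\xi_1-a)_+$. With $u=\eta\sqrt{vn}$, Lemma 13(a) gives
$$\mathbb E_x(\xi_1-a)_+\le Cm^6\eta v\min\{1/u,\ u^2+\eta^2H^2\}.$$
From one checkpoint to the next, $u$ grows by a factor of at least $\sqrt2$. The minima therefore sum over $n$ to at most $C(1+\ell\eta^2H^2)\le C$. Summing over $m$ proves the first claim, and (9) gives the second.

(b) Let $X_n=n(p_x-\hat p_{x,[n]})\underline W$. If $Z_x>z$, then $X_n>nz+\beta_x$ for some $n\ge n_0(x)$. At stage $h_x+1$ we have $\underline W\in[0,R_x]$, so $\exp(\theta X_n-n\theta^2R_x^2/8)$ is a supermartingale by Hoeffding's lemma. Apply Ville's maximal inequality with $\theta=4z/R_x^2$.

(c) Argue in the same way with the supermartingale $\exp(\theta X_n-n\theta^2v)$, where $\theta=z/v\le1/H$. ∎

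**Proof of Lemma 7.** By (7), it suffices to bound $\mathbb E\sum_t\mathcal E_t$. Let $\sigma_x^2=\mathbb V_x(V^*)$, and apply Lemma 5 with $V=V^*$ and $\kappa=1/(8H)$.

**Variances along $\pi_t$.** The differences $V^*(s_x)-p_xV^*$ are nonnegative, so (1) and (2) give $\langle q_t,\sigma^2\rangle\le2H^2$.

On rows played by $\pi_t$, we have $f_t(s_x)-p_xf_t\le e_t(x)$. The $q_t$-weighted sum of these differences is $f_t(s_0)\ge-Z$. The weighted sum of their absolute values is thus at most $2\mathcal E_t+Z$. By (2),
$$\big\langle q_t,\ (e_t)_+-\kappa\mathbb V(f_t)-2\eta\sigma^2\big\rangle\ge\mathcal E_t/2-Z/4-4\eta H^2.\tag{13}$$

**One row at one checkpoint.** For a checkpoint $n\ge\ell$, put $u=\eta\sigma_x\sqrt n$ and $m=\min(\ell,\lceil u^{-1/2}\rceil)$. Let $\xi$ be the maximum of $\big((\hat p_{x,I}-p_x)V^*\big)_+$ over $I\in\{[n],I_1,\dots,I_m\}$, and let
$$\zeta_{x,n}=\Big(\xi+\frac1{\eta mn}-2\eta\sigma_x^2\Big)_+.$$
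When $n_t(x)=n$, (8) and Lemma 5 give
$$e_t(x)_+-\kappa\mathbb V_x(f_t)-2\eta\sigma_x^2\le\zeta_{x,n}+\frac{\beta_x+2\ell H(1+8B_x)}n.\tag{14}$$

If $u<1$, we use $\mathbb E\xi^2\le2m(m+1)\sigma_x^2/n$ to get
$$n\,\mathbb E\zeta_{x,n}\le\frac{2mu+1/m}\eta\le\frac{5\sqrt u+1/\ell}\eta.$$
If $u\ge1$, then $m=1$ and $1/(\eta n)\le\eta\sigma_x^2$. Lemma 13(a) with $a=\eta\sigma_x^2$ gives $n\,\mathbb E\zeta_{x,n}\le4/(\eta u^2)$. Summing over checkpoints, $\sum_nn\,\mathbb E\zeta_{x,n}\le C/\eta$.

**Summing over visits.** The vector paired with $q_t$ in (13) is determined before episode $t$. In expectation, we may therefore replace $q_t$ by the indicator of the rows visited.

A row has at most $2\ell$ visits at checkpoints below $\ell$, each contributing at most $H$. It has at most $2n$ visits at any other checkpoint $n$, each bounded by (14). Hence
$$\mathbb E\sum_t\big(\mathcal E_t/2-Z/4-4\eta H^2\big)\le C\Big(\frac N\eta+\ell\sum_x\beta_x+H\ell^2\,\mathbb E\sum_x(1+B_x)\Big).$$
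Lemmas 5 and 6(a) finish the proof. ∎

## Appendix C. Exploration Design: Proof of Lemma 10

We use Frank–Wolfe steps on a logarithmic potential, as G. Li et al. (2024) do for reward-agnostic exploration. Because (11) involves only $k$ rows at a time, the rewards can be taken from a small fixed set. This keeps the cost nearly linear in $N$.

**The procedure.** Put
$$\alpha=\gamma/k,\qquad\omega=\frac{\gamma^2\alpha}{N\ell^2},\qquad M=k/\alpha,\qquad m=\lceil L\ell^{10}\rceil,\qquad T_0=\lceil NL\ell^{53}\rceil.$$
Note that $\omega\le\gamma\alpha c_x/\ell^2$ for every late $x$. Let $\mathcal G$ consist of the reward vectors with at most $k$ nonzero entries, each a multiple of $\alpha$ in $[0,1/\alpha]$. Then $\log|\mathcal G|\le C\ell^9$, and the total reward of any trajectory is at most $M$.

We perform a greedy run on its own stacks, with $n_0=0$. It uses $\mathcal B_{x,n}=\mathcal P^m_{x,n}$ for $n\ge m$ and $\mathcal B_{x,n}=\infty$ otherwise. Let $\chi_t(x)$ indicate a visit to $x$ in episode $t$. On late rows, maintain
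$$y_1(x)=\alpha c_x,\qquad y_{t+1}(x)=(1-\omega)y_t(x)+\omega\big(\chi_t(x)+\alpha c_x\big),$$
so that $\alpha c_x\le y_t(x)\le2$.

Before episode $t$, consider each set $K$ of at most $k$ late rows, with the reward $\mathbf 1\{x\in K\}c_x/y_t(x)$ rounded down to a multiple of $\alpha$. Let $g_t$ be the one among these rewards for which (6) gives the largest value at $s_0$.

If $W_t(s_0)\le1+5\gamma$, stop. Return $y_t$ and the mixture that gives weight $\omega_{i,t}=\omega(1-\omega)^{t-1-i}$ to $\pi_i$ for $i<t$, and the remaining weight to an arbitrary policy. Otherwise play $\pi_t$. Abort once $T_0$ episodes have been played.

**Proof of (a).** Let $V_g$ be the value function of $\pi^*$ for the reward $g$. By Lemma 13(b), we have $\mathcal P^m_{x,n}V_g\ge p_xV_g$ for all $g\in\mathcal G$, all rows and all checkpoints $n\ge m$, except with probability
$$C\ell N|\mathcal G|(15/16)^m\le e^{-L}.$$
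On this event, backward induction shows that the solution of (6) with reward $g$ dominates $V_g$. Rounding loses at most $k\alpha=\gamma$, so the stopping rule implies (11).

**Probability of aborting.** Let $\tau_0$ be the number of episodes played, and let $\Phi_t=\sum_xc_x\log y_t(x)$. We have $y_{t+1}\ge(1-\omega)y_t(1+\omega\chi_t/y_t)$ and $\omega/y_t\le\gamma$. Hence
$$\Phi_{t+1}-\Phi_t\ge\omega\big[(1-\gamma)\langle\chi_t,g_t\rangle-(1+\gamma)\big].$$
Since $\Phi_t-\Phi_1\le C\ell$ for all $t$,
$$\mathbb E\sum_t\langle q_t,g_t\rangle\le(1+3\gamma)\mathbb E\tau_0+C\ell/\omega.\tag{15}$$

Apply Lemma 5 with $V=0$ and $\kappa=\gamma/(4M^2)$. By (2),
$$\kappa\langle q_t,\mathbb V(W_t)\rangle\le2\kappa M(M+\mathcal E_t)\le(\gamma+\mathcal E_t)/2.$$
At a checkpoint $n\ge m$, we have $e_t(x)_+\le\kappa\mathbb V_x(W_t)+2m(M+B_x/\kappa)/n$. Smaller checkpoints account for at most $2m$ visits per row, each with $e_t(x)\le M$. Summing over visits as in Appendix B gives
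$$\mathbb E\sum_t\mathcal E_t\le\gamma\mathbb E\tau_0+Cm\ell N(M+\ell^9/\kappa)\le\gamma\mathbb E\tau_0+C_\gamma NL\ell^{52}.\tag{16}$$

By (7), every episode played has $\langle q_t,g_t\rangle+\mathcal E_t>1+5\gamma$. Adding (15) and (16) yields $\mathbb E\tau_0\le C_\gamma NL\ell^{52}$. By Markov's inequality, the procedure aborts with probability at most $C_\gamma/\ell\le\gamma$.

**Visit probabilities of the mixture.** Fix $t$ and a late row $x$, and set $\chi_i=q_i=0$ for $i>\tau_0$. Since $e^a-1\le(1+\gamma)a$ for $0\le a\le\gamma$, successive conditioning gives
$$\mathbb E\exp\Big(\frac\gamma\omega\sum_{i<t}\omega_{i,t}\big(\chi_i(x)-(1+\gamma)q_i(x)\big)\Big)\le1.$$
So the sum exceeds $\alpha c_x$ with probability at most $e^{-\gamma\alpha c_x/\omega}\le e^{-\ell^2}$. The union of these events over $x$ and $t\le T_0$ has probability at most $\gamma$.

At the stopping time, $y_t(x)=\alpha c_x+\sum_{i<t}\omega_{i,t}\chi_i(x)$ and $\nu(x)\ge\sum_{i<t}\omega_{i,t}q_i(x)$. This proves (b). ∎

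## Appendix D. Technical Lemmas

**Lemma 13.** *Let $\xi$ be the average of $b$ i.i.d. centered variables with variance $v$, bounded by $M$ in absolute value. Then:*

*(a) for $a>0$, $\ \mathbb E(\xi-a)_+\le\min\big\{\sqrt{v/b},\ a^{-3}(3v^2/b^2+M^2v/b^3)\big\}$;*

*(b) $\mathbb P(\xi>M/b)\le15/16$.*

**Proof.** We have $\mathbb E\xi^2=v/b$ and $\mathbb E\xi^4\le3v^2/b^2+M^2v/b^3$. Part (a) follows from $(\xi-a)_+\le\min(|\xi|,\xi^4/a^3)$.

Part (b) is the standard fourth-moment argument. If $bv\le M^2$, Cantelli's inequality gives the bound $1/2$. Otherwise $\mathbb E\xi^4\le4(\mathbb E\xi^2)^2$, and Hölder's inequality gives $\mathbb E\xi_-=\frac12\mathbb E|\xi|\ge\frac14\sqrt{\mathbb E\xi^2}$. By Cauchy–Schwarz, $\mathbb P(\xi<0)\ge1/16$. ∎

**Lemma 14.** *Let $Y\ge0$ and $w>0$ satisfy $\mathbb P(Y>z)\le e^{-z^2/(4w)}$ for all $z>0$. Then, for every $\gamma>0$,*
$$\log\mathbb Ee^Y\le C_\gamma\mathbb EY+(1+\gamma)w.$$

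**Proof.** For any $a>0$,
$$\mathbb Ee^Y=1+\int_0^\infty e^z\,\mathbb P(Y>z)\,dz\le1+e^a\,\mathbb EY+\int_a^\infty e^{z-z^2/(4w)}\,dz.$$
The last integral is at most $\sqrt{4\pi w}\,e^w$. This is at most $e^{(1+\gamma)w}-1$ once $w$ exceeds some $w_\gamma\ge1$.

Take $a=8w_\gamma$. For $w\le w_\gamma$, the integrand is at most $e^{-az/(8w)}$, so the integral is at most $w\le e^{(1+\gamma)w}-1$. In both cases $\mathbb Ee^Y\le e^{(1+\gamma)w}(1+e^a\,\mathbb EY)$, and the lemma follows. ∎
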